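# The Worst-Case Cost of Sampling from the Most Promising Area

Claude

*Autonomous unpublished manuscript*

**Abstract.** The COMPASS algorithm for discrete optimization via simulation draws its candidates from the most promising area, the Voronoi cell of the best solution visited. Its convergence theory leaves the sampling distribution largely open. We determine how much the choice of this distribution can achieve in the worst case. Take the grid $\{0,\dots,n-1\}^d$ with fixed $d\ge 2$, exact evaluations without ties, a given starting solution, and a fixed number of samples per iteration. The smallest achievable worst-case expected number of solutions visited before a local minimizer is reached is then $n^d/(\log n)^{d+o(1)}$. The lower bound holds for every adaptive sampling distribution, on problems with a single local minimizer, and the upper bound comes from a new sampler. Unrestricted random search needs only $O(n^{d/2})$ solutions. For $d\ge3$ we also determine, up to a power of $\log\log n$, the cost when $q\le n^{d/2}$ samples may be taken outside the area.

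*Subject classifications:* simulation: efficiency; analysis of algorithms: lower bounds; programming, stochastic: adaptive random search.

## 1. Introduction

Simulation experiments are expensive, so an algorithm for discrete optimization via simulation (DOvS) should visit few solutions. This is the main argument for locally convergent algorithms. A guarantee of global optimality requires a visit to every feasible solution, and a guarantee of local optimality does not.

Hong and Nelson (2006) built COMPASS on this argument. The algorithm samples only from the *most promising area*, which consists of the solutions at least as close to the current best as to any other visited solution. They sample this area uniformly, and remark after their Theorem 1 that other distributions could be used. Hong et al. (2010) obtained a large practical speedup in this way. It is natural to ask how far such improvements can go.

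We show that in the worst case no sampling distribution does much better than enumeration. On a grid with $n$ values in each of $d\ge3$ coordinates, every version of COMPASS with a fixed number of samples per iteration visits $\Omega((n/\log n)^d)$ solutions on some noise-free problem with a single local minimizer. For $d=2$ the same bound holds up to a power of $\log\log n$. The sampler may depend on the entire history. It may even be told where the minimizer is, to within a polylogarithmic distance. The obstacle is the most promising area itself.

We also show that the logarithmic saving is real and that its exponent is correct. For every $d\ge2$ we construct a sampler that never leaves the most promising area and visits $O((n/\log n)^d(\log\log n)^{2d})$ solutions in expectation, on every noise-free problem without ties.

Section 2 reviews related work. Sections 3 and 4 contain the lower and upper bounds, §5 treats samples taken outside the most promising area, and §6 concludes. The lemmas are proved in the appendix.

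## 2. Background

Earlier work relevant to our question falls into three groups: studies of COMPASS, lower bounds for particular sampling schemes, and the query complexity of local search.

Hong and Nelson (2006) prove almost sure local convergence but give no finite-time bound. Hong et al. (2010) use a model of the most promising area to explain why uniform sampling deteriorates as $d$ grows, and they replace it by coordinate sampling. Xu et al. (2013) analyze related models and change the area itself to a hyperbox. Fan et al. (2024) survey this work. Its concern is the effect of dimension on particular samplers. We fix the dimension, let the grid grow, and optimize over all samplers.

Lower bounds are known for isotropic direct search (Jägersküpper 2007) and for blind search with a fixed step distribution (Dietzfelbinger et al. 2008). Zhang et al. (2020) give upper and lower bounds for DOvS under discrete convexity. None of these addresses a sampling region determined by all visited solutions.

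The closest results concern local search with unrestricted queries. Divide and conquer finds a local minimizer on the grid with $O(n^{d-1})$ evaluations (Llewellyn et al. 1989). Descent from the best of many random solutions needs only $O(n^{d/2})$ in expectation (Aldous 1983). Following Aaronson (2006), Zhang (2006) proved that $n^{d/2}$ is the right order for $d\ge4$, and is right up to a factor $\sqrt{\log n}$ for $d=3$. Sun and Yao (2009) proved a nearly matching bound for $d=2$. These bounds apply to COMPASS, and to our knowledge no stronger dependence on $n$ was known for it. Our lower bound is almost their square.

We use several known ideas. Hiding a descending random walk in the objective goes back to Aldous (1983), and guiding the walk along a deterministic path is due to Zhang (2006). Our perturbation of the guiding path is a variant of the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998). The way we count well-separated samples resembles the packing argument of Ruppert (1995) for mesh refinement. The upper bound uses multiplicative weights (see Arora et al. 2012) and the standard device of selecting scales by the chain rule for entropy.

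## 3. A Lower Bound for Every Sampling Distribution

We study the problem
$$\min_{x\in\Theta} g(x),\qquad \Theta=\{0,\dots,n-1\}^d,$$
with $d\ge2$ fixed. Two solutions are *neighbors* if their Euclidean distance is 1. A *local minimizer* has no better neighbor, and $g$ is *unimodal* if it has exactly one local minimizer. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

**Assumption 1.** *Every observation of $x$ equals $g(x)$, and the values of $g$ are distinct.*

Let $\mathcal V_k$ be the set of solutions visited through iteration $k$, with $\mathcal V_0=\{x_0\}$ for a given $x_0$. Its best element $\hat x_k$ is the *incumbent*. The most promising area is
$$\mathcal C_k=\{y\in\Theta:\ \|y-\hat x_k\|\le\|y-v\|\ \text{ for all }v\in\mathcal V_k\}.$$

An *$(m,q)$-search* selects $m$ solutions at each iteration $k$, not necessarily distinct. The selection is any function of a random seed and of the solutions and values seen in earlier iterations. A sample outside $\mathcal C_{k-1}$ is *free*, and a run may use at most $q$ free samples.

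COMPASS with uniform sampling, with the revised Mix-D sampler of Hong and Nelson (2006), or with coordinate sampling is an $(m,0)$-search. The *cost* $T$ is the number of distinct solutions visited when the incumbent first becomes a local minimizer. We set $T=\infty$ if this never happens.

**Theorem 1.** *There is a constant $c>0$ with the following property. Let $n\ge2$ and $x_0\in\Theta$, and suppose that $Q:=q+m(\log n)^d\le cn^{d-1}$. For every $(m,q)$-search there is a unimodal $g$ satisfying Assumption 1 for which, with probability at least $1/2$,*
$$T>\frac{c\,n^d}{Q}\quad\text{if }d\ge3,\qquad\qquad T>\frac{c\,n^2}{Q(\log Q)^6}\quad\text{if }d=2 .$$
*The minimizer of $g$ lies in a cube of side $CQ^{1/(d-1)}$ that depends only on $d,n,m,q$ and $x_0$.*

**Remarks.** 1. Since the cube does not depend on the search, the search may know it in advance. For fixed $m$ and $q=0$ the cube contains polylogarithmically many solutions, but the search cannot reach the minimizer quickly.

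2. The hard objectives are integer valued. The theorem therefore also holds under additive noise of magnitude less than $1/2$ whose law does not depend on $g$, for any allocation rule that observes every visited solution. The sample means then rank solutions correctly, and the noise can be regarded as part of the seed.

We construct a random objective in three steps. Let $s=2^\sigma$ be the smallest power of 2 with $s^{d-1}\ge C_1Q$, where $C_1$ is a large constant. Let $J$ be the largest integer with $40s2^J\le n$. The hypothesis on $Q$ ensures that $J\ge1$. After a reflection and a translation, we may assume that $x_0=0$ and that $\Theta$ contains all integer points of $[0,19s2^J]^d$.

*Step 1: A curve with gaps at every scale.* A *level-$j$ cube* is a dyadic subcube of $\{0,\dots,2^J-1\}^d$ with $2^j$ points per side. There are $N_j=2^{d(J-j)}$ of them. The discrete Hilbert curve (Butz 1971) is an ordering $u_1=0,u_2,\dots,u_{N_0}$ of this grid in which consecutive points are neighbors and every dyadic cube is traversed consecutively. *Edge $e$* joins $u_e$ to $u_{e+1}$.

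Put $w_j=12s\lceil 2^j/J\rceil$. Define $\phi(0)=0$ and $\phi(u)-\phi(u-1)=w_j$, where $2^j$ is the largest power of 2 dividing $u$. Apply $\phi$ to each coordinate. The image of a level-$j$ cube has sides at most
$$\sum_{i<j}2^{j-1-i}w_i\le 18s2^j .$$

Let $\beta_0,\dots,\beta_L$ be the unit-step path that follows the straight segments from $\phi(u_1)$ through $\phi(u_{N_0})$. Time $t\ge1$ belongs to the edge containing the step from $\beta_{t-1}$ to $\beta_t$, and time 0 belongs to the first edge. Fewer than $N_i$ edges join different level-$i$ cubes, and $w_i\le12s2^i$. Hence the edges joining different level-$j$ cubes have total length at most
$$\sum_{i\ge j}12s2^iN_i\le 24s2^jN_j. \tag{1}$$

Let $S$ be the set of positive times on edges inside level-1 cubes. There are at least $3N_0/4$ such edges, each of length $12s$. Therefore
$$9sN_0\le |S|\le L\le 24sN_0 . \tag{2}$$

*Step 2: A random perturbation.* Put $\alpha_j=2^j/(j+1)^2$ for $0\le j<\sigma$, and $\alpha_\sigma=s$. Let $\xi^j_0=0$, and let the $\xi^j_i$, $i\ge1$, be independent and uniform on $[0,\alpha_j]^d$. Let $W^j$ be the piecewise linear function with value $\xi^j_i$ at time $i2^j$, and put $W=\sum_{j\le\sigma}W^j$. Then $W_t\in[0,2s]^d$, and each coordinate of $W$ has slope less than 3 in absolute value.

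The points $p_t=\lfloor\beta_t+W_t\rfloor$ thus satisfy $\|p_t-p_{t-1}\|_\infty\le4$. Join $p_{t-1}$ to $p_t$ by changing the coordinates in order, and pause at $p_t$ so that exactly $4d$ steps are used. Let $\pi_t$ be the set of positions after these steps, and let $\pi_0=\{0\}$. This defines a walk $\gamma_0=0,\gamma_1,\dots,\gamma_{4dL}$ in $\Theta$, with
$$\|y-\beta_t\|_\infty\le3s\quad\text{for all }y\in\pi_t. \tag{3}$$

*Step 3: The objective.* For $y$ on the walk, let $g(y)=-\max\{i:\gamma_i=y\}$, and call $\mathrm{st}(y)=\max\{t:y\in\pi_t\}$ its *stage*. Off the walk, let $g$ agree with a fixed injective function from $\Theta$ to the positive integers that increases strictly with $\|y\|_1$. Such solutions have no stage.

Let $\mathcal F_a$ be generated by the variables $\xi_i^j$ with $(i-1)2^j<a$. These determine the walk through $\pi_a$.

**Lemma 1.** (a) *The objective $g$ is unimodal and has distinct values. Its minimizer has stage $L$, and $\mathrm{st}(x_0)\le3s$.*

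(b) *If $j\le\sigma$ and $t\ge a+2^{j+1}$, then $\mathrm P\{y\in\pi_t\mid\mathcal F_a\}\le(20/\alpha_j)^d$ for every $y$.*

(c) *For every $y$, $\mathrm P\{\mathrm{st}(y)\ge a+2s\mid\mathcal F_a\}\le p_*:=Cs^{1-d}$.*

The incumbent is always on the walk, and its stage never decreases. A *jump* is an iteration in which this stage increases. Fix the seed and a budget $T_0$. From now on we count only iterations that end with at most $T_0$ solutions visited.

**Lemma 2.** *Let $\mathcal I$ be an interval of times with largest element $a$. Let $\mathcal T\subset(a,L]$ satisfy $\mathrm P\{\mathrm{st}(y)\in\mathcal T\mid\mathcal F_a\}\le p$ for every $y$. Declare some newly visited solutions special, by a rule that depends only on the solution and on earlier iterations. Let $\nu$ count the special solutions in iterations that begin at a stage in $\mathcal I$. Then the probability of a jump from $\mathcal I$ to a special solution with stage in $\mathcal T$ is at most $2\sqrt{p\,\mathrm E\nu}$. If $\nu\le\nu_0$ always, it is also at most $p\nu_0$.*

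**Proof of Theorem 1.** Give a jump from stage $t$ to stage $t'$ the *size* $t'-t$ and the *weight* $|S\cap(t,t']|$. By (2) and Lemma 1(a), on the event $T\le T_0$ the total weight is at least $|S|-3s\ge L/4$. We bound the expected total weight from above.

Let $t$ and $t'$ belong to edges $e$ and $e'$. The jump is *near* if $e'-e\le1$. Otherwise it has *level $j$*, where $0\le j<J$ is defined by
$$2\cdot2^{dj}\le e'-e<2\cdot2^{d(j+1)} .$$
A near jump has weight at most $24s$, and a level-$j$ jump has weight at most $Cs2^{dj}$.

*Near jumps.* Jumps of size 1 or 2 have total weight at most $2T_0$. For $k=2^j$ with $j<\sigma$, consider jumps with size in $[3k,6k)$. Divide time into intervals $(a-k,a]$ with $a$ a multiple of $k$. At most $2L/k$ intervals are relevant. Each is the origin of at most one such jump, which ends in $(a+2k,a+6k)$.

Apply Lemma 2 with every new solution special and with $p=Ck\alpha_j^{-d}$, as given by Lemma 1(b). The counts $\nu$ sum to at most $T_0$ over the intervals. By the Cauchy–Schwarz inequality, the expected weight of these jumps is at most
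$$Ck\sqrt{k\alpha_j^{-d}\,(L/k)\,T_0}=C\,2^{j(1-d/2)}(j+1)^d\sqrt{LT_0}.$$

For near jumps of size at least $3s$, use $k=s$ and $p=p_*$. Their expected weight is at most $Cs\sqrt{p_*LT_0/s}\le C\sqrt{LT_0}$. In total, near jumps have expected weight at most
$$2T_0+C\Gamma\sqrt{LT_0}, \tag{4}$$
where $\Gamma=1$ for $d\ge3$ and $\Gamma=(\sigma+1)^3$ for $d=2$.

*Level-$j$ jumps to samples that are not free.* List the level-$j$ cubes as $U_1,U_2,\dots$ in the order of the curve. Let $\mathcal I_i$ be the set of times on edges that start in $U_i$, and let $a$ be its largest element. At most one level-$j$ jump originates in $\mathcal I_i$. It ends on an edge with both endpoints beyond $U_{i+1}$, and hence at a stage of at least $a+2s$.

The set $U_i\cup U_{i+1}$ is a box. Let $R_i$ be the smallest real box containing its image under $\phi$, and let $\Lambda_i$ be the length of the edge from $U_i$ to $U_{i+1}$. One side of $R_i$ is at most $\Lambda_i+36s2^j$, and the others are at most $18s2^j$.

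If both endpoints of an edge lie outside $U_i\cup U_{i+1}$, then in some coordinate they lie on the same side of this box. The image of that edge is therefore at sup-distance at least $w_j$ from $R_i$. Write $h(y)$ for the sup-distance from $y$ to $R_i$. By (3), the jump ends at a solution with $h(y)\ge w_j-3s\ge\frac34w_j$. Declare special the samples that are not free and satisfy $h(y)\ge\frac34w_j$.

While its stage is in $\mathcal I_i$, the incumbent satisfies $h\le3s$. A special sample $y$ is thus at distance at least $\frac23h(y)$ from the incumbent. *Because $y$ lies in the most promising area, it is at least this far from every solution visited in an earlier iteration.* Hence a cube of diameter $r/2$ contains at most $m$ special samples with $h\ge r$.

The set $\{r\le h<2r\}$ is contained in $2d$ slabs of thickness $r$ parallel to the faces of $R_i$. It can therefore be covered by
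$$C\Big(1+\frac{\Lambda_i}{s2^j}\Big)\Big(1+\frac{s2^j}{r}\Big)^{d-1}$$
such cubes. Sum over $r=\frac34w_j2^l\le n$, $l\ge0$. There are at most $CJ$ terms, and $s2^j/w_j\le J$. Since $d\ge2$, we obtain the deterministic bound
$$\nu\le Cm\Big(1+\frac{\Lambda_i}{s2^j}\Big)J^{d-1}.$$

By Lemma 2, Lemma 1(c) and (1), the expected number of these jumps is at most $Cmp_*J^{d-1}N_j$. Multiplying by their maximum weight and summing over $j$ gives an expected weight of at most
$$Cmp_*J^dL. \tag{5}$$

*Level-$j$ jumps to free samples.* Use the same intervals $\mathcal I_i$, with the free samples special. The counts $\nu$ now sum to at most $q$. By Lemma 2 and the Cauchy–Schwarz inequality, the expected weight over all levels is at most
$$\sum_{j<J}Cs2^{dj}\sqrt{p_*qN_j}\le CL\sqrt{p_*q}. \tag{6}$$

Since $J\le\log_2n$ and $p_*\le C/(C_1Q)$, a large $C_1$ makes the sum of (5) and (6) at most $L/16$. With $T_0=cL/\Gamma^2$ and $c$ small, (4) is also at most $L/16$. Thus $(L/4)\,\mathrm P\{T\le T_0\}\le L/8$.

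This holds for every seed. Averaging yields a fixed $g$ for which $\mathrm P\{T>T_0\}\ge1/2$. Finally, $L\ge cs(n/s)^d\ge cn^d/Q$ and $\sigma+1\le C\log Q$. By (3), the minimizer is within $3s$ of the deterministic point $\beta_L$. □

## 4. A Nearly Optimal Sampling Distribution

Theorem 1 leaves room for a saving of $(\log n)^d$ over enumeration. Almost all of this saving can be obtained without free samples.

**Theorem 2.** *For all sufficiently large $n$, there is a $(1,0)$-search such that, for every $x_0$ and every $g$ satisfying Assumption 1,*
$$\mathrm ET\le C\Big(\frac{n}{\log n}\Big)^d(\log\log n)^{2d}.$$

**Remarks.** 1. Unimodality is not required. The search uses only comparisons. Repeating each sample $m$ times gives the same bound for every $m$.

2. The search is designed for exact evaluations, and we claim nothing about its behavior under noise. Its constants are far too large for practical use.

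The search combines descent with random samples at many length scales. The difficulty is that an unsuccessful nearby sample can cut distant solutions out of the most promising area. We first show how to order the neighbors of the incumbent so that this cannot happen for long.

A *round* visits the unvisited neighbors of the incumbent one at a time, until one of them is better. These neighbors always lie in the most promising area. If none is better, the round *fails*, and the incumbent is a local minimizer.

To choose the order, maintain weights $\omega(z)$, $z\in\Theta$, all initially 1. Let $\mathcal V$ be the visited set at the start of the round, and let $Y$ be the set of unvisited neighbors. For $y\in Y'\subset Y$, define
$$Z(Y')=\{z\in\Theta:\mathrm{dist}(z,Y')<\mathrm{dist}(z,\mathcal V)\},$$
$$Z(Y',y)=\{z\in Z(Y'):\|z-y\|=\mathrm{dist}(z,Y')\}.$$
The sets $Z(Y',y)$, $y\in Y'$, cover $Z(Y')$. By choosing the last element first and working backward, we can order $Y$ as $y_1,y_2,\dots$ so that, with $Y_r=\{y_1,\dots,y_r\}$,
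$$\omega(Z(Y_r,y_r))\ge\frac1{2d}\,\omega(Z(Y_r))\quad\text{for every }r. \tag{7}$$
Ties are broken lexicographically.

If the round succeeds at $y_r$, it *approaches* the solutions in $Z(Y_r)$ and *exposes* those in $Z(Y_r,y_r)$. The exposed solutions lie in the new most promising area. Reset their weights to 1, and multiply the weights of the other approached solutions by $1+1/(2d)$.

**Lemma 3.** *For every $z$, any $C\log n$ consecutive members of the sequence of successful rounds that approach $z$ include one that exposes $z$. This remains true if other solutions are visited between rounds.*

We next define the distant samples. Put
$$H=\lceil\log n\rceil,\qquad M=H^{d+2},\qquad K=\lfloor c_0H/(\log H)^2\rfloor,$$
where $c_0\le1$ is a small constant. Let $\tau_1=H^2$ and $\tau_{i+1}=KM\tau_i$. Let $I$ be the largest integer with $\tau_{I+1}\le\sqrt n$. For large $n$,
$$\frac{H}{3(d+3)\log H}\le I\le H .$$

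Let $\Theta'$ be the union of those cubes of the regular partition with side $\tau_{I+1}$ that lie entirely in $\Theta$. At level $i\le I$, partition $\Theta'$ into nested *tiles*, *cells* and *blocks* of sides $\tau_i$, $M\tau_i$ and $KM\tau_i$. A level-$i$ block is also regarded as a level-$(i+1)$ tile.

Independently for each cell at each level, do the following. Flag the cell with probability $1/2$. Choose one of its tiles $A$ uniformly. Mark each solution of $A$ independently with probability $1/|A|$.

A flagged cell carries a *probe* if no other flagged cell of its level is within $7d$ cells of it in the sup-norm. Let $o$ be the lexicographically first point of the chosen tile. The probe's *inner ball* $O^-$ and *outer ball* $O^+$ are the closed balls in $\mathbb R^d$ with center $o$ and radii $2dM\tau_i$ and $2dM\tau_i+3d\tau_i$. Its *shell* is $O^+\setminus O^-$. The inner ball contains the probe's cell and all face-adjacent cells. Outer balls of the same level are disjoint.

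A probe is *discarded* if its outer ball contains $x_0$, or meets the shell or the chosen tile of any probe of a higher level. Otherwise it is *kept*.

**Algorithm 1 (COMPASS with Probes)**

*Step 0.* Generate the probes and marks. Visit $x_0$ and set $\omega\equiv1$.

*Step 1.* Call a marked solution of a kept probe *eligible* if it is unvisited, it lies in the most promising area, and the incumbent lies in the probe's outer ball. If none is eligible, go to Step 2. Otherwise visit one, giving priority to the lowest level and then to the lexicographic order. Update the incumbent and repeat Step 1.

*Step 2.* Perform a round. If it fails, stop. Otherwise go to Step 1.

**Lemma 4.** *Let $n$ be large, and consider a kept probe with at least one marked solution. If an incumbent ever lies in its inner ball, then one of its marked solutions has been visited by that time.*

Let $\mathcal P$ be the set of all incumbents of the run. For $x\in\Theta$, put $\mathcal L_x=\{y:g(y)<g(x)\}$. A probe is *clean for $x$* if it has no marked solution outside $\mathcal L_x$. For $x\in\mathcal P$, define
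$$\mathcal E(x)=\sum\frac{|A\cap\mathcal L_x|}{|A|}.$$
The sum runs over the tiles $A$ of the kept probes that are clean for $x$ and whose inner balls contain a member of $\mathcal P\setminus\mathcal L_x$. This quantity measures the chances that the search had to pass over $x$.

**Lemma 5.** *For large $n$, every $x$ and every $\lambda>0$, $\mathrm P\{x\in\mathcal P,\ \mathcal E(x)\ge\lambda\}\le e^{-\lambda}$.*

**Proof of Theorem 2.** Each incumbent starts at most one round. The expected number of marks equals the number of cells, which is at most $2n^d/M^d$. Thus $\mathrm ET\le 1+2d\,\mathrm E|\mathcal P|+2n^d/M^d$, and it suffices to bound $\mathrm E|\mathcal P|$. Put
$$\rho=C_2\frac{(\log H)^{2d}}{H^d},\qquad G=(14d+1)^d,\qquad c_1=2^{-G-2},\qquad \kappa=\frac{c_1}{24},\qquad\theta=\frac{\kappa\rho}{16}.$$
The large constant $C_2$ is chosen last, and no other constant depends on it. Throughout, $n$ is sufficiently large.

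*Removing exceptional incumbents.* Fix $x\in\Theta'$ and a level $i$, and let $B$ be the level-$i$ block containing $x$. A tile $A\subset B$ is *rich* if $|A\cap\mathcal L_x|\ge\theta|A|$. For a cell $D\subset B$, let $f(D)$ be the fraction of its tiles that are rich.

Let $\mathcal D_1$ consist of all cells of $B$. Let $\mathcal D_2$ consist of those that equal, or are face-adjacent to, a cell of $B$ with $f<3/4$. These families depend on $g$ and $x$, but not on the run. A cell is *live* if it carries a probe that is clean for $x$ and has a rich tile.

Let $\mathcal S$ be the set of $x\in\mathcal P\cap\Theta'$ with the following three properties.

(i) At every level, all probes of that level in the block of $x$ are kept.

(ii) At every level, and for $r=1,2$, the family $\mathcal D_r$ contains at least $\frac{c_1}2\sum_{D\in\mathcal D_r}f(D)-\sqrt K$ live cells.

(iii) $\mathcal E(x)<d\log H$.

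We claim that
$$\mathrm E|\mathcal P\setminus\mathcal S|\le Cn^d/H^d. \tag{8}$$

First, $|\Theta\setminus\Theta'|\le dn^{d-1/2}$. If (i) fails, then $x$ is within $4d\sqrt n$ of $x_0$, or within $4d\tau_l$ of the shell or tile of a level-$l$ probe for some $l$. Each level-$l$ probe accounts for at most $C\tau_l(M\tau_l)^{d-1}$ such solutions. So (i) fails for at most $Cn^{d/2}+CIn^d/M$ solutions.

A cell carries a probe with probability at least $2^{-G}$. Given its tile, it is clean with probability at least $1/4$. It is therefore live with probability at least $c_1f(D)$.

Split the cells into $G$ classes by their indices modulo $14d+1$. Within a class, the events of being live are independent. A sum $X$ of independent indicators satisfies $\mathrm Ee^{-X}\le e^{-\mathrm EX/2}$, and hence $\mathrm P\{X\le\mathrm EX/2-u\}\le e^{-u}$. Thus (ii) fails for a given $x$ with probability at most $2IGe^{-\sqrt K/G}\le H^{-d}$. Lemma 5 handles (iii), and (8) follows.

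It remains to show that $|\mathcal S|\le\rho n^d$ in every run. Suppose that $|\mathcal S|>\rho n^d$.

*Most blocks are evenly filled.* Let $X$ be uniform on $\mathcal S$. Let $\varrho_i$ be the density of $\mathcal S$ in the level-$i$ tile containing $X$. For a block $B$ meeting $\mathcal S$, let $\mu_B$ be the distribution on its tiles that is proportional to their numbers of points of $\mathcal S$. Let $\Delta_B$ be the relative entropy of $\mu_B$ with respect to the uniform distribution. If $B_i$ is the level-$i$ block of $X$, then
$$\sum_{i=1}^I\mathrm E\Delta_{B_i}=\mathrm E\log\frac{\varrho_1}{\varrho_{I+1}}\le\log \mathrm E\frac1{\varrho_{I+1}}\le\log\frac1\rho\le d\log H .$$

Put $\delta=4d(\log H)/I$, so that $\delta K\le Cc_0$. Call a block *even* if $\Delta_B\le\delta$ and $\mathcal S$ has density at least $\rho/4$ in it. For a uniformly chosen level $i$, each of these two requirements fails for $B_i$ with probability at most $1/4$. So $B_i$ is even with probability at least $1/2$.

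*The contribution of an even block.* Fix an even block $B$. By Pinsker's inequality, $\mu_B$ is within $\sqrt{\delta/2}\le\kappa/4$ of uniform in total variation.

Call a tile *thin* if it contains fewer than half the average number of points of $\mathcal S$ per tile of $B$. The quantity $\Delta_B$ is the average of $v\log v-v+1\ge0$ over the tiles, where $v$ is the ratio to that average. This function exceeds $1/7$ for $v\le1/2$. Hence at most a fraction $7\delta$ of the tiles are thin. Call a cell thin if at least a quarter of its tiles are thin. There are at most $28\delta K^d$ thin cells.

Take $x\in\mathcal S\cap B$ such that the fraction of $\mathcal S\cap B$ lying in $\mathcal L_x$ is between $\kappa$ and $2\kappa$. Since $|\mathcal S\cap B|\ge\rho M^d/4$ is large, at least a fraction $\kappa/2$ of $\mathcal S\cap B$ qualifies.

Call a cell *entered* if it contains a member of $\mathcal P\setminus\mathcal L_x$. By (i), a live cell that is entered, or is face-adjacent to an entered cell, contributes at least $\theta$ to $\mathcal E(x)$. We show that at least $cK^{d-1}$ cells of $B$ contribute, using three facts.

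- At most $3\kappa K^d$ cells are not entered. Their points of $\mathcal S$ all lie in $\mathcal L_x$, so their $\mu_B$-mass is at most $2\kappa$.
- The fraction $\bar f$ of rich tiles in $B$ is at least $\kappa/2$. The other tiles contain at most $\theta|B|\le(\kappa/4)|\mathcal S\cap B|$ points of $\mathcal L_x$, so the rich tiles have $\mu_B$-mass at least $3\kappa/4$.
- A cell with $f<3/4$ that is not thin is entered. It has a tile $A$ that is neither rich nor thin. This tile contains at least $\rho|A|/8>\theta|A|$ points of $\mathcal S$, and one of them lies outside $\mathcal L_x$.

Suppose first that $\bar f\ge1/2$. By (ii) for $\mathcal D_1$ and the first fact, at least $(c_1/4-3\kappa)K^d-\sqrt K\ge cK^{d-1}$ live cells are entered.

Now suppose that $\bar f<1/2$. The family $F$ of cells with $f\ge3/4$ then has at most $2K^d/3$ members. We claim that
$$\sum_{D\in\mathcal D_2}f(D)\ge\frac{\kappa K^{d-1}}{32d}. \tag{9}$$

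If $|F|\le\kappa K^d/4$, then by the second fact the cells outside $F$ alone contribute at least $\kappa K^d/4$ to this sum. Otherwise, join each cell of $F$ to each cell outside $F$ by the path that corrects the coordinates in order. Any adjacent pair of cells is used by at most $K^{d+1}$ of these paths. So at least $\kappa K^{d-1}/12$ adjacent pairs have exactly one member in $F$. At least $\kappa K^{d-1}/(24d)$ cells of $F$ therefore belong to $\mathcal D_2$, which proves (9).

By the third fact, a live cell of $\mathcal D_2$ contributes unless it equals or is face-adjacent to a thin cell. By (ii) and (9), the number of contributing cells is at least
$$\frac{c_1\kappa}{64d}K^{d-1}-\sqrt K-28(2d+1)\delta K^d\ \ge\ cK^{d-1},$$
provided that $c_0$ is small enough.

*Summing over levels.* Different levels contribute different terms to $\mathcal E$. The average of $\mathcal E$ over $\mathcal S$ is therefore at least
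$$I\cdot\frac12\cdot\frac\kappa2\cdot\theta\,cK^{d-1}\ \ge\ c\,C_2\log H .$$
For large $C_2$ this contradicts (iii). Hence $|\mathcal S|\le\rho n^d$, and (8) completes the proof. □

## 5. Sampling from Outside the Most Promising Area

Let $T^*(n,m,q)$ be the infimum, over all $(m,q)$-searches, of the worst-case expected cost over objectives satisfying Assumption 1. The next result holds uniformly in $x_0$. It remains true if only unimodal objectives are admitted.

**Theorem 3.** *Fix $m$ and let $n\to\infty$. For every fixed $d\ge2$,*
$$T^*(n,m,0)=\frac{n^d}{(\log n)^{d+o(1)}}.$$
*For $d\ge3$ and $0\le q\le n^{d/2}$,*
$$\frac{c}{m}\cdot\frac{n^d}{q+(\log n)^d}\ \le\ T^*(n,m,q)\ \le\ \frac{C\,n^d(\log\log n)^{2d}}{q+(\log n)^d}.$$
*The factor $(\log\log n)^{2d}$ can be omitted when $q\ge(\log n)^d$.*

**Proof.** The lower bounds follow from Theorem 1. Theorem 2 gives the upper bounds for $q<(\log n)^d$.

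For larger $q$ we use the algorithm of Aldous (1983). Draw $q$ independent uniform solutions, and then perform rounds until one fails. The expected number of solutions better than the best of the $q$ samples is at most
$$\sum_{r=1}^{n^d}(1-r/n^d)^q\le \frac{n^d}{q+1}.$$
Each successful round improves the incumbent. So $\mathrm ET\le1+q+2d\,(1+n^d/(q+1))\le Cn^d/q$. □

**Remark.** For $d\ge3$, the best use of the most promising area is thus worth about as much as $(\log n)^d$ uniform samples from $\Theta$. A search with fixed $m$ that attains the unrestricted order $n^{d/2}$ must be allowed $\Omega(n^{d/2})$ samples outside the area.

## 6. Conclusions

On a grid of fixed dimension with exact evaluations, the best sampling distribution for COMPASS saves a factor of $(\log n)^{1+o(1)}$ per coordinate over enumeration in the worst case. The cause is that a sample far from the incumbent must also be far from every solution already visited, so few such samples are available. A polynomial improvement requires sampling outside the most promising area or assuming more about the objective.

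Our hard objectives are long winding valleys. They are not convex, and they do not contradict the good performance of COMPASS on well-behaved problems. The lower bound also does not cover algorithms that use a different region, such as the adaptive hyperbox algorithm.

Two questions remain. One is whether the powers of $\log\log n$ can be removed. The other is the exact worst-case cost of uniform sampling, which for $d\ge3$ and fixed $m$ now lies between the orders $(n/\log n)^d$ and $n^d$.

## Appendix

**Proof of Lemma 1.** (a) The values are distinct by construction. A solution off the walk has a better neighbor closer to 0. If $y$ is last visited at step $i<4dL$, then $\gamma_{i+1}$ is a better neighbor. So $\gamma_{4dL}$ is the only local minimizer, and its stage is $L$. Every edge except the first lies at sup-distance at least $12s$ from 0. By (3), $\mathrm{st}(0)\le3s$.

(b) Let $i2^j$ be a multiple of $2^j$ nearest to $t$. The coefficient of $\xi^j_i$ in $W_t$ is at least $1/2$. Since $(i-1)2^j>a$, this variable is not among those generating $\mathcal F_a$. Given all the other variables, $\beta_t+W_t$ is uniform on a cube of side at least $\alpha_j/2$. The event $y\in\pi_t$ requires $\|\beta_t+W_t-y\|_\infty\le5$. Its conditional probability is therefore at most $(20/\alpha_j)^d$.

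(c) The path $\beta$ is self-avoiding. It runs along axis-parallel lines, and distinct parallel lines are at sup-distance at least $12s$. Hence at most $d(6s+1)$ times $t$ satisfy $\|\beta_t-y\|_\infty\le3s$. By (3), only these times can have $y\in\pi_t$. Apply (b) with $j=\sigma$ to those with $t\ge a+2s$. □

**Proof of Lemma 2.** Let $g_a$ be the objective constructed from the walk truncated after $\pi_a$. It is $\mathcal F_a$-measurable, and it agrees with $g$ except at solutions of stage greater than $a$.

If $\mathrm{st}(x_0)>a$, no jump originates in $\mathcal I$. Otherwise, the runs on $g$ and $g_a$ select the same samples up to and including the first iteration that samples a solution of stage greater than $a$. After that iteration, the run on $g$ never returns to $\mathcal I$.

In the run on $g_a$, list the special solutions from iterations that begin at a stage in $\mathcal I$, using the lexicographic order within an iteration. This list is $\mathcal F_a$-measurable. The $\nu$ special solutions of the run on $g$ form an initial segment of it.

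For any $u>0$, the probability that one of the first $\lfloor u\rfloor$ entries has its stage under $g$ in $\mathcal T$ is at most $pu$. So the probability of the jump is at most $pu+\mathrm P\{\nu>u\}$. Take $u=\nu_0$ for the second assertion. For the first, apply Markov's inequality and optimize over $u$. □

**Proof of Lemma 3.** By (7), a round that succeeds at $y_r$ increases the total weight by at most
$$\frac1{2d}\,\omega(Z(Y_r))-\omega(Z(Y_r,y_r))+n^d\le n^d .$$
There are at most $n^d$ successful rounds, so the total weight never exceeds $2n^{2d}$. All weights are at least 1. If $z$ is approached $h$ times in succession without being exposed, then $(1+1/(2d))^h\le2n^{2d}$. Hence $h\le C\log n$. □

**Proof of Lemma 4.** Let the probe have level $i$ and a marked solution $z$. Write $\tau=\tau_i$ and $R=2dM\tau$. Suppose that an incumbent first lies in $O^-$ at iteration $k^*$, and that no marked solution of the probe has been visited through that iteration.

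We first show that no execution of Step 1 through iteration $k^*$ visits a point of $O^+$. Such an execution would belong to another kept probe. There are three cases.

- A probe of the same level has an outer ball disjoint from $O^+$.
- A probe of a higher level has a tile disjoint from $O^+$, because our probe is kept.
- A kept probe of a lower level has a connected outer ball that misses our shell. That ball contains the current incumbent, which is outside $O^-$. It therefore lies entirely outside $O^+$.

Let $b$ denote the distance from $z$ to the visited set. Since $\|z-o\|\le d\tau$, every point outside $O^+$ is at distance greater than $R+2d\tau$ from $z$. Thus $b>R+2d\tau$ initially, and Step 1 never lowers $\min\{b,R+2d\tau\}$ through iteration $k^*$. At iteration $k^*$ we have $b\le R+d\tau$.

A round lowers $b$ by at most 1. So at least $d\tau-1$ rounds that end before $k^*$ approach $z$ and leave $b<R+2d\tau$. They are all successful, and they are consecutive among the rounds that approach $z$. Since $\tau\ge H^2$, Lemma 3 shows that one of them exposes $z$.

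After that round, $z$ lies in the most promising area, and the incumbent is within $R+2d\tau$ of $z$. The incumbent is thus in $O^+$. It is not in $O^-$, so it lies in the shell. No other kept probe of level at most $i$ has an outer ball meeting this shell. Step 1 therefore visits a marked solution of our probe at the next iteration, which is no later than $k^*$. This is a contradiction. □

**Proof of Lemma 5.** Condition on the flags, the chosen tiles, and all marks outside $\mathcal L_x$. This determines which probes are kept and which are clean for $x$. It also determines the auxiliary run obtained by erasing all marks in $\mathcal L_x$.

If $x\in\mathcal P$, the actual run visits no solution of $\mathcal L_x$ before $x$ becomes the incumbent. Step 1 uses a fixed priority order, and the rules for a round do not refer to marks. The actual and auxiliary runs therefore agree until $x$ becomes the incumbent. On the event $x\in\mathcal P$, the family of probes in the sum $\mathcal E(x)$ consequently equals a family $\mathcal A$ determined by the conditioning.

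On this event, no probe of $\mathcal A$ has a marked solution. Indeed, these probes are clean, so all their marked solutions lie in $\mathcal L_x$. By Lemma 4, one of these would have been visited by the time $x$ became the incumbent, which is impossible.

The marks in $\mathcal L_x$ are independent of the conditioning. The conditional probability that $\mathcal A$ has no marks is thus
$$\prod_{\mathcal A}\Big(1-\frac1{|A|}\Big)^{|A\cap\mathcal L_x|}\le\exp\Big(-\sum_{\mathcal A}\frac{|A\cap\mathcal L_x|}{|A|}\Big).$$
This is at most $e^{-\lambda}$ whenever the sum is at least $\lambda$. □

## References

Aaronson, S. 2006. Lower bounds for local search by quantum arguments. *SIAM J. Comput.* **35** 804–824.

Aldous, D. 1983. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.* **11** 403–413.

Arora, S., E. Hazan, S. Kale. 2012. The multiplicative weights update method: A meta-algorithm and applications. *Theory Comput.* **8** 121–164.

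Benjamini, I., R. Pemantle, Y. Peres. 1998. Unpredictable paths and percolation. *Ann. Probab.* **26** 1198–1211.

Butz, A. R. 1971. Alternative algorithm for Hilbert's space-filling curve. *IEEE Trans. Comput.* **C-20** 424–426.

Dietzfelbinger, M., J. E. Rowe, I. Wegener, P. Woelfel. 2008. Tight bounds for blind search on the integers. arXiv:0802.2852.

Fan, W., L. J. Hong, G. Jiang, J. Luo. 2024. Review of large-scale simulation optimization. arXiv:2403.15669.

Häggström, O., E. Mossel. 1998. Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. *Ann. Probab.* **26** 1212–1231.

Hong, L. J., B. L. Nelson. 2006. Discrete optimization via simulation using COMPASS. *Oper. Res.* **54** 115–129.

Hong, L. J., B. L. Nelson, J. Xu. 2010. Speeding up COMPASS for high-dimensional discrete optimization via simulation. *Oper. Res. Lett.* **38** 550–555.

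Jägersküpper, J. 2007. General lower bounds for randomized direct search with isotropic sampling. Technical Report CI-233/07, University of Dortmund.

Llewellyn, D. C., C. Tovey, M. Trick. 1989. Local optimization on graphs. *Discrete Appl. Math.* **23** 157–178.

Ruppert, J. 1995. A Delaunay refinement algorithm for quality 2-dimensional mesh generation. *J. Algorithms* **18** 548–585.

Sun, X., A. C.-C. Yao. 2009. On the quantum query complexity of local search in two and three dimensions. *Algorithmica* **55** 576–600.

Xu, J., B. L. Nelson, L. J. Hong. 2013. An adaptive hyperbox algorithm for high-dimensional discrete optimization via simulation problems. *INFORMS J. Comput.* **25** 133–146.

Zhang, H., Z. Zheng, J. Lavaei. 2020. Gradient-based algorithms for convex discrete optimization via simulation. arXiv:2010.16250.

Zhang, S. 2006. New upper and lower bounds for randomized and quantum local search. arXiv:quant-ph/0603034.
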